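# Regularized smoothing for dynamic games with shared constraints: a sharp parameter condition and convergence on arbitrary horizons

Claude

*Autonomous unpublished manuscript*

**Abstract** The regularized smoothing method of Chen and Wang approximates the differential variational inequality (DVI) of a dynamic game with shared constraints, using a regularization parameter λ and a smoothing parameter μ. Its convergence theorem needs a short horizon, the order μ = o(λ), and a lower semi-continuity or singleton hypothesis. It identifies the limit as a solution only if the controls are known to converge strongly. We keep the monotonicity of the pointwise variational inequality and replace μ = o(λ) by ω(μ) = o(λ), where ω is an explicit modulus of the smoothing density. No weaker condition guarantees the least norm limit for all convex control sets. For centered densities with finite variance the condition is μ = o(√λ). Under the original hypotheses, we show that subsequential limits solve the DVI with no assumption of strong convergence. For bounded control sets and state dynamics of linear growth, we allow every horizon. The limits then solve the DVI if the dynamic is affine in the control, and for monotone games the controls converge in norm to the least norm solution. Norm convergence also holds, along subsequences, for a class of nonmonotone games with polyhedral constraints satisfying a Kelley-type condition.

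**Keywords** Generalized Nash game · Differential variational inequality · Smoothing · Regularization · Least norm solution · Singular control

**Mathematics Subject Classification** 90C33 · 91A23 · 49J40

## 1 Introduction

In a dynamic Nash equilibrium problem with shared constraints (NEPSC), each player steers a state equation, and the players interact through their costs and through a common restriction on their controls. For convex costs and linear state equations, Chen and Wang [4] showed that equilibria can be obtained from the differential variational inequality (DVI)

$$
\dot x(t)=F(t,x(t),u(t)),\quad u(t)\in \mathrm{SOL}(U,\Psi(t,x(t),\cdot)),\quad y(0)=y^0,\quad v(T)=\eta(y(T)). \tag{1}
$$

Here $x=(v,y)\in\mathbb R^{2n}$ collects the adjoint and state variables, $U\subseteq\mathbb R^m$ is closed and convex, and SOL denotes the solution set of a variational inequality (VI). A *weak solution* has $x$ absolutely continuous and $u$ integrable, with the first two relations holding almost everywhere. A *classic solution* has $x$ continuously differentiable and $u$ continuous.

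Let $\Pi_U$ be the projection onto $U$, let $e=(1,\dots,1)^T$, and let $\rho$ be a probability density with $\kappa=\int|s|\rho(s)ds<\infty$. The method of [4] uses

$$
\Pi_\mu(z)=\int_{\mathbb R}\Pi_U(z-\mu se)\rho(s)\,ds,\qquad G_{\lambda,\mu}(t,x,u)=u-\Pi_\mu\big(u-\Psi(t,x,u)-\lambda u\big) \tag{2}
$$

and solves

$$
\dot x=F(t,x,u),\quad G_{\lambda,\mu}(t,x,u)=0,\quad y(0)=y^0,\quad v(T)=\eta(y(T)). \tag{3}
$$

The main result of [4, Theorems 4–6] concerns monotone $\Psi(t,x,\cdot)$, small $T$ and $\mu=o(\lambda)$. It assumes that the solution map of the VI is lower semi-continuous, or that $F$ is constant on each solution set. A subsequence of the controls then converges weakly. The limit is shown to solve (1) *if* the convergence is strong, and its least norm property depends on a further estimate of the error in $x$.

We improve this result in four respects, assuming throughout that $\Psi(t,x,\cdot)$ is monotone.

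1. The order $\mu=o(\lambda)$ is replaced by $\omega(\mu)=o(\lambda)$, with $\omega$ defined in (7). For every density, this condition is necessary and sufficient for selecting the least norm solution in all monotone VIs with a nonempty bounded solution set (Theorem 2).
2. Under the hypotheses of [4], every subsequential limit solves (1). In the lower semi-continuous case the controls converge uniformly, along the subsequence, to the pointwise least norm solution (Theorem 3, Corollary 1).
3. For games with bounded $U$ and state dynamics of linear growth, $T$ is arbitrary. Neither alternative of [4] is needed when $F$ is affine in $u$ or the game is monotone (Theorems 1, 3 and 4).
4. For a class of nonmonotone games on polytopes, a Kelley-type condition and a kernel condition give norm convergence of the controls along subsequences. The limit has least norm among the solutions with the same trajectory. Nothing is assumed about the structure of singular arcs (Theorem 5).

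Pang and Stewart [13] proved existence for DVIs that are affine in $u$, with a smallness condition in the boundary value case. Regularized time-stepping and stability of DVIs are treated in [3, 8], and a recent penalty method for dynamic NEPSCs is given in [9]. Fixed point proofs of existence for differential games are classical [17]. The pointwise alternative between continuity and convexity in Theorem 3 is modelled on Olech [12].

The smoothing (2) extends that of Chen and Mangasarian [2]. Least norm selection by regularization goes back to Browder [1]; see [16] for recent work on static games and [19] for regularized central paths. Theorem 4 is Browder's argument combined with our estimate for $\Pi_\mu$.

In optimal control, strong convergence of approximate controls has been obtained from a bang-bang property or related structural conditions [14, 18], or for a prescribed bang-singular-bang structure [6]. Malisani [11] states subsequential $L^1$ convergence for a different scheme, a logarithmic barrier method for one player, without least norm selection. Our second order condition is of the type introduced by Kelley [10], and the way we use it follows the idea of compensated compactness [15]. To our knowledge, the sharp condition in Theorem 2 and the compactness result behind Theorem 5 are new.

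Section 2 fixes the model. Section 3 proves the solvability of (3). Section 4 contains the convergence analysis, and Sect. 5 gives examples that delimit the results.

## 2 Problem formulation

Player $\nu\in\{1,\dots,N\}$ has the state $y_\nu$ and the control $u_\nu$. Given the rivals' decisions, this player solves

$$
\min\ \psi_\nu(y(T))+\int_0^T\varphi_\nu(t,y,u)\,dt\quad\text{s.t.}\quad \dot y_\nu=\Theta_\nu(t,y_\nu,u_\nu),\ \ y_\nu(0)=y^0_\nu,\ \ u(t)\in U,
$$

where $U$ encodes the private and the shared constraints. With $H_\nu=\varphi_\nu+v_\nu^T\Theta_\nu$ and $\Theta=(\Theta_\nu)_\nu$, the data of (1) are

$$
F=\big((-\nabla_{y_\nu}H_\nu)_\nu,\ \Theta\big),\qquad \Psi=(\nabla_{u_\nu}H_\nu)_\nu,\qquad \eta=(\nabla_{y_\nu}\psi_\nu)_\nu. \tag{4}
$$

If each $\Theta_\nu$ is linear in $(y_\nu,u_\nu)$ and the costs are convex in the player's own variables, every weak solution of (1) yields an equilibrium [4, Theorem 1].

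The first assumption is in force throughout and does not require the form (4). The second is used only where stated.

**Assumption 1** The set $U$ is nonempty, closed and convex. The maps $F,\Psi,\eta$ are continuous, and $\Psi(t,x,\cdot)$ is monotone on $U$.

**Assumption 2** The set $U$ is bounded and the data have the form (4). The functions $\Theta_\nu,\varphi_\nu$ and their partial derivatives in $(y_\nu,u_\nu)$ are continuous. Moreover, $\|\Theta(t,y,u)\|\le C(1+\|y\|)$ on $[0,T]\times\mathbb R^n\times U$.

We use Minty's lemma repeatedly. For a continuous monotone map $A$ on a closed convex subset of a Hilbert space, a point $u$ of the set solves the VI if and only if $\langle A(w),u-w\rangle\le0$ for all $w$ in the set. In particular, the solution set is closed and convex.

Write $\mathcal S(t,x)=\mathrm{SOL}(U,\Psi(t,x,\cdot))$ and

$$
\mathcal D=\{(t,x)\mid t\ge0,\ \mathcal S(t,x)\text{ is nonempty and bounded}\}.
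$$

If $U$ is bounded, then $\mathcal D$ contains every $(t,x)$ [5, Corollary 2.2.5]. On $\mathcal D$, let $\mathcal P(t,x)$ be the least norm element of $\mathcal S(t,x)$. Let $\mathcal C\subseteq\mathcal D$ be the set of points at which $\|\mathcal P\|$ is upper semi-continuous. It contains every point of $\mathcal D$ at which $\mathcal S$ is lower semi-continuous.

Let $\xi$ be a random variable with density $\rho$, so that $\Pi_\mu(z)=\mathbb E\,\Pi_U(z-\mu\xi e)$. Then $\Pi_\mu(z)\in U$ and $\|\Pi_\mu(z)-\Pi_U(z)\|\le\kappa\sqrt m\,\mu$. The firm nonexpansiveness of $\Pi_U$ and Jensen's inequality give

$$
\|\Pi_\mu(z)-\Pi_\mu(z')\|^2\le(\Pi_\mu(z)-\Pi_\mu(z'))^T(z-z'). \tag{5}
$$

We take $\lambda\le1$ and allow $\mu=0$. The zeros of $G_{0,0}(t,x,\cdot)$ form $\mathcal S(t,x)$. Differentiability of $\Pi_\mu$ is never used.

## 3 Solvability of the regularized smoothing system

**Lemma 1** *For $\lambda\in(0,1]$ and $\mu\ge0$, the map $G_{\lambda,\mu}(t,x,\cdot)$ has a unique zero $u_{\lambda,\mu}(t,x)\in U$. This zero is continuous in $(t,x)$.*

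*Proof* Put $\Phi(u)=\Psi(t,x,u)+\lambda u$, $u^0=\Pi_\mu(0)$ and $\mathcal T(z)=\Pi_\mu(z)-\Phi(\Pi_\mu(z))$. Suppose that $z=\theta\mathcal T(z)$ with $\theta\in[0,1]$, and let $u=\Pi_\mu(z)$. By (5) and monotonicity,

$$
\|u-u^0\|^2\le\theta(u-u^0)^T(u-\Phi(u))\le(1-\lambda)\|u-u^0\|^2+\|u-u^0\|\,\|u^0-\Phi(u^0)\|.
$$

Hence $u$, and with it $z$, is bounded independently of $\theta$. By Schaefer's theorem $\mathcal T$ has a fixed point $z$, and $\Pi_\mu(z)$ is a zero.

If $u$ and $u'$ are zeros at $(t,x)$ and $(t',x')$, then (5) gives

$$
(u-u')^T\big(\Psi(t,x,u)-\Psi(t',x',u')\big)+\lambda\|u-u'\|^2\le0. \tag{6}
$$

Thus $\lambda\|u-u'\|\le\|\Psi(t,x,u')-\Psi(t',x',u')\|$, which proves uniqueness and continuity. □

**Lemma 2** *(i) Let $(t_k,x_k)\to(t,x)\in\mathcal D$, let $\lambda_k,\mu_k\ge0$ tend to zero, and let $G_{\lambda_k,\mu_k}(t_k,x_k,u_k)=0$. Then $\{u_k\}$ is bounded and its accumulation points lie in $\mathcal S(t,x)$.*

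*(ii) The set $\mathcal D$ is relatively open. For each compact $\mathcal K\subset\mathcal D$ there is $\epsilon>0$ such that the zeros of $G_{\lambda,\mu}(t,x,\cdot)$ are uniformly bounded for $(t,x)\in\mathcal K$ and $0\le\lambda,\mu\le\epsilon$.*

*Proof* (i) Fix $w\in U$ and put $w_k=\Pi_{\mu_k}(w)$, so that $w_k\to w$. By (5) and monotonicity,

$$
(u_k-w_k)^T\big(\Psi(t_k,x_k,w_k)+\lambda_kw_k+w-w_k\big)\le0.
$$

The second factor tends to $\Psi(t,x,w)$. Minty's lemma therefore places every accumulation point in $\mathcal S(t,x)$.

Suppose that $\|u_k\|\to\infty$ and $u_k/\|u_k\|\to d$ along a subsequence. Then $d$ is a recession direction of $U$, and $d^T\Psi(t,x,w)\le0$ for all $w\in U$. By Minty's lemma, $\mathcal P(t,x)+sd\in\mathcal S(t,x)$ for all $s\ge0$, a contradiction.

(ii) By (i), each point of $\mathcal D$ has a neighborhood on which the zeros are uniformly bounded for small $\lambda,\mu\ge0$. At each point of this neighborhood $\mathcal S$ is bounded, and it contains an accumulation point of $u_{\lambda,0}$ as $\lambda\downarrow0$. So $\mathcal D$ is open, and a finite covering gives the last claim. □

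Part (i) with $\lambda_k=\mu_k=0$ shows that $\mathcal P$ is continuous at every point of $\mathcal C$. Put $\hat x^0=(\eta(y^0),y^0)$.

**Theorem 1** *(i) Let $(0,\hat x^0)\in\mathcal D$ and let $\mathcal N$ be a neighborhood of this point. There are $T_0,\epsilon>0$ and a compact $\mathcal K\subset\mathcal D\cap\mathcal N$ with the following property. For $T\le T_0$, $0<\lambda\le\epsilon$ and $0\le\mu\le\epsilon$, system (3) has a classic solution with the graph of $x$ in $\mathcal K$.*

*(ii) Let $T>0$ be arbitrary and let Assumption 2 hold. Then (3) has a classic solution for all $\lambda\in(0,1]$ and $\mu\ge0$, and all the graphs lie in one compact $\mathcal K\subset\mathcal D$.*

*Proof* (i) Choose
$$\mathcal K=[0,\bar T]\times\{\|v-\eta(y^0)\|\le\delta,\ \|y-y^0\|\le\delta\}\subset\mathcal D\cap\mathcal N.$$
By Lemma 2, $(F_v,F_y)=F(t,x,u_{\lambda,\mu}(t,x))$ is bounded on $\mathcal K$ by some $\zeta$, uniformly for small $\lambda,\mu$. Take $T_0\le\bar T$ such that $\zeta T_0\le\delta/2$ and $\|\eta(y)-\eta(y^0)\|\le\delta/2$ whenever $\|y-y^0\|\le\zeta T_0$.

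For a continuous $x$ with graph in $\mathcal K$, define

$$
\tilde y(t)=y^0+\int_0^tF_y\,ds,\qquad \tilde v(t)=\eta(\tilde y(T))-\int_t^TF_v\,ds.
$$

This is a continuous compact self-map of a closed convex set. Schauder's theorem gives a solution.

(ii) Let $\mathcal U=\{w\in L^2\mid w(t)\in U\text{ a.e.}\}$. For $w\in\mathcal U$ the state equation has a unique solution on $[0,T]$. The adjoint equation is linear in $v$ and has a unique solution with $v(T)=\eta(y(T))$. Denote the resulting pair by $x[w]$.

By Gronwall's inequality, the functions $x[w]$ are uniformly bounded, and hence uniformly Lipschitz. The Arzelà–Ascoli theorem, dominated convergence and uniqueness show that $w\mapsto x[w]$ is continuous from $L^2$ to $C[0,T]$. Thus $w\mapsto u_{\lambda,\mu}(\cdot,x[w](\cdot))$ is a continuous self-map of $C([0,T];U)$ with relatively compact range. Schauder's theorem applies again. □

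## 4 Regularization and smoothing approximation

Let $\chi(s)=\max(-1,\min(1,s))$ and define

$$
\omega_0(\mu)=|\mathbb E\chi(\mu\xi)|+\mathbb E\chi(\mu\xi)^2,\qquad \omega_1(\mu)=\omega_0(\mu)+\mathbb E(|\mu\xi|-1)_+. \tag{7}
$$

We write $\omega=\omega_0$ if $U$ is bounded and $\omega=\omega_1$ otherwise. From now on, $\lambda_k\in(0,1]$ and $\mu_k\ge0$ tend to zero. Our parameter condition is

$$
\omega(\mu_k)=o(\lambda_k). \tag{8}
$$

**Remark 1** Since $\omega_0\le\omega_1\le2\kappa\mu$, the order $\mu=o(\lambda)$ implies (8). If $\mathbb E\xi=0$, then $\omega_1\le2\,\mathbb E\min(\mu^2\xi^2,\mu|\xi|)=o(\mu)$, so (8) is strictly weaker. Direct calculation gives the following forms of (8), for both moduli.

| Density | Condition (8) |
|---|---|
| nonzero mean | $\mu=o(\lambda)$ |
| zero mean, finite variance (Gaussian, logistic, uniform) | $\mu^2=o(\lambda)$ |
| Chen–Harker–Kanzow–Smale (CHKS), $\rho(s)=2(s^2+4)^{-3/2}$ | $\mu^2\log(1/\mu)=o(\lambda)$ |

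For bounded $U$, (8) is the classical criterion [7] for $\mu_k(\xi_1+\dots+\xi_{\lceil1/\lambda_k\rceil})\to0$ in probability, where the $\xi_i$ are independent copies of $\xi$. We do not use this interpretation.

### 4.1 The static VI

The bound $\|\Pi_\mu-\Pi_U\|=O(\mu)$ used in [4] cannot be improved in general. However, the averaging cancels its first order effect on the VI residual when the density is centered.

**Lemma 3** *Let $u=u_{\lambda,\mu}(t,x)$ and $\Phi=\Psi(t,x,u)+\lambda u$. There is a constant $c_U$, depending only on $U$, such that*

$$
\Phi^T(u-w)\le c_U\,\omega(\mu)\,(1+\|u-w\|+\|\Phi\|)\qquad\forall w\in U. \tag{9}
$$

*For each compact $\mathcal K\subset\mathcal D$ there is $C$ such that, for small $\lambda$ and $\mu$,*

$$
\|u_{\lambda,\mu}(t,x)-u_{\lambda,0}(t,x)\|^2\le C\,\omega(\mu)/\lambda\qquad\forall(t,x)\in\mathcal K. \tag{10}
$$

*Proof* Put $X=\mu\xi$, $\zeta=\chi(X)e$, $z=u-\Phi$, $p=\Pi_U(z-\zeta)$, $\bar p=\mathbb Ep$ and $d=u-\bar p$. We have $u=\mathbb E\,\Pi_U(z-Xe)$, and $\zeta=Xe$ when $|X|\le1$. Hence $\|d\|\le\sqrt m\,\mathbb E(|X|-1)_+$. If $U$ is bounded, then also $\|d\|\le\operatorname{diam}(U)\,\mathbb E\chi(X)^2$.

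Take expectations in the projection inequality $(z-\zeta-p)^T(w-p)\le0$. This gives

$$
\begin{aligned}
(z-\bar p)^T(w-\bar p)&\le(\mathbb E\zeta)^T(w-\bar p)+\mathbb E\big[\zeta^T(\bar p-p)-\|p-\bar p\|^2\big]\\
&\le(\mathbb E\zeta)^T(w-\bar p)+\tfrac14\mathbb E\|\zeta\|^2.
\end{aligned}
$$

Substitute $z-\bar p=d-\Phi$ and $w-\bar p=w-u+d$, and use $(\mathbb E\zeta)^Td-\|d\|^2\le\frac14\mathbb E\|\zeta\|^2$. We obtain

$$
\Phi^T(u-w)\le\tfrac12\mathbb E\|\zeta\|^2+(\|\mathbb E\zeta\|+\|d\|)\,\|u-w\|+\|d\|\,\|\Phi\|,
$$

which proves (9).

Now take $w=u_{\lambda,0}(t,x)$ and add the inequality $(\Psi(t,x,w)+\lambda w)^T(w-u)\le0$ to (9). By monotonicity, the left side of the sum is at least $\lambda\|u-w\|^2$. Lemma 2(ii) bounds $u$, $w$ and $\Phi$ on $\mathcal K$, and (10) follows. □

**Theorem 2** *(i) Let (8) hold and $(t_k,x_k)\to(t,x)\in\mathcal D$. If $(t,x)\in\mathcal C$, or if $(t_k,x_k)=(t,x)$ for all $k$, then $u_{\lambda_k,\mu_k}(t_k,x_k)\to\mathcal P(t,x)$.*

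*(ii) There are two static convex–concave zero-sum games, independent of $\rho$ and of the parameters, with nonempty bounded solution sets. The first has a bounded $U$ and the second an unbounded $U$. For each of them, convergence of $u_{\lambda_k,\mu_k}$ to the least norm solution implies (8).*

*Proof* (i) Test the VIs for $w=u_{\lambda,0}$ and for $\mathcal P$ against each other. Monotonicity gives $w^T(w-\mathcal P)\le0$, so $\|u_{\lambda,0}\|\le\|\mathcal P\|$. By (10) and (8),

$$
\limsup_k\|u_{\lambda_k,\mu_k}(t_k,x_k)\|\le\limsup_k\|\mathcal P(t_k,x_k)\|\le\|\mathcal P(t,x)\|.
$$

By Lemma 2(i), $\mathcal P(t,x)$ is the only accumulation point of this bounded sequence.

(ii) *The first game.* Let $\bar a=(1,-1)^T/\sqrt2$ and $\tau=(1,1)^T/\sqrt2$. Player 1 chooses $a$ in the closed unit disk, and Player 2 chooses $(b_1,b_2)\in[-1,1]^2$. Player 1 minimizes and Player 2 maximizes $(2+b_1)(1-\bar a^Ta)$. Then

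$$
\Psi=\big(-(2+b_1)\bar a,\ -(1-\bar a^Ta),\ 0\big)
$$

is affine with a skew-symmetric Jacobian. The solution set is $\{\bar a\}\times[-1,1]^2$, with least norm element $(\bar a,0,0)$.

Suppose that $u_{\lambda_k,\mu_k}=(a,b_1,b_2)\to(\bar a,0,0)$. We drop the index $k$ and put
$$X=\mu\xi,\qquad \sigma=\mathbb E\chi(X)^2,\qquad \delta=1-\bar a^Ta\to0.$$

We first show that $\sigma\le C\delta$. Write $(1-\lambda)a+(2+b_1)\bar a=\alpha\bar a+\beta\tau$. Then $\alpha\in[2,4]$ for large $k$. With $Y=\beta-\sqrt2X$, the point $a$ is the expected projection of $\alpha\bar a+Y\tau$ onto the disk. Hence

$$
\delta=\mathbb E\Big[1-\frac{\alpha}{\sqrt{\alpha^2+Y^2}}\Big]\ge\mathbb E\frac{Y^2}{2(16+Y^2)}\ge\frac1{34}\,\mathbb E\chi(Y)^2.
$$

There is $\epsilon\in(0,1/2)$ such that $\mathbb P(|\xi-s|<\epsilon|s|)\le1/2$ for all $s\in\mathbb R$. Indeed, choose $s_0>0$ with $\mathbb P(|\xi|>s_0)\le1/2$. This settles the case $|s|\ge2s_0$. For $|s|<2s_0$ the interval has length at most $4\epsilon s_0$, and $\xi$ has a density.

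It follows that $|Y|\ge\epsilon|\beta|$ with probability at least $1/2$, so $\mathbb E\chi(Y)^2\ge\epsilon^2\chi(\beta)^2/2$. Since $|\chi(X)|\le|\chi(Y)|+|\chi(\beta)|$, we get
$$\sigma\le(2+4\epsilon^{-2})\,\mathbb E\chi(Y)^2\le C\delta.$$

Next let $g(z)=z-\mathbb E\chi(z-X)$. For $|z|,|z'|\le1/2$, the event $|X|\le1/2$ does not contribute to $g(z)-g(z')$. Therefore

$$
|g(z)-g(z')|\le|z-z'|\,\mathbb P(|X|>1/2)\le4\sigma|z-z'|. \tag{11}
$$

Put $z_1=(1-\lambda)b_1+\delta$ and $z_2=(1-\lambda)b_2$, both of which tend to zero. The equations for $b_1$ and $b_2$ read

$$
g(z_1)=\delta-\lambda b_1,\qquad g(z_2)=-\lambda b_2.
$$

Subtracting them gives
$$\sigma/C\le\delta\le\lambda|b_1-b_2|+4\sigma|z_1-z_2|.$$
Hence $\sigma=o(\lambda)$. Moreover,
$$|\mathbb E\chi(X)|=|g(0)|\le\lambda|b_2|+4\sigma|z_2|=o(\lambda).$$
Thus $\omega_0(\mu)=o(\lambda)$.

*The second game.* Give Player 1 two more controls $b_3\ge-1$ and $b_4\le1$, and add $\frac12\sum_{i=3}^4\operatorname{dist}(b_i,[-1,1])^2$ to the cost. The solution set is $\{\bar a\}\times[-1,1]^4$. The new equations decouple from the old ones, so convergence to $(\bar a,0,0,0,0)$ again gives $\omega_0(\mu)=o(\lambda)$.

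For large $k$, with $z_3=(1-\lambda)b_3$, we have $b_3=\mathbb E\max(-1,z_3-X)$. By (11), this yields

$$
\mathbb E(z_3-X-1)_+=\lambda b_3+g(z_3)=o(\lambda).
$$

Replacing $z_3$ by $0$ changes the left side by at most $4\sigma|z_3|$. So $\mathbb E(-X-1)_+=o(\lambda)$. In the same way, $b_4$ gives $\mathbb E(X-1)_+=o(\lambda)$. Thus $\omega_1(\mu)=o(\lambda)$. □

**Remark 2** The necessity of (8) refers to the class of all convex sets. A particular set may permit more. For the CHKS density and $U=\mathbb R^m_+$, one has $u_i\Phi_i=\mu^2$ with $\Phi\ge0$. The right side of (9) can then be replaced by $m\mu^2$, and $\mu^2=o(\lambda)$ suffices; compare [19].

In [4, Example 4], Theorem 2 gives the limit $(0,0)$ for $\mu=\lambda^{0.8}$. This differs from the numerical value reported there, but agrees with the bound $u_2\le\mu/\sqrt\lambda$ derived in the same example.

### 4.2 The regularized smoothing DVI

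In the rest of this section, $(x_k,u_k)$ are classic solutions of (3) for $(\lambda_k,\mu_k)$, with the graphs of $x_k$ in a compact set $\mathcal K\subset\mathcal D$. Both parts of Theorem 1 provide such solutions.

**Theorem 3** *Every subsequence has a further subsequence along which $x_k\to x$ uniformly and $u_k\to u$ weakly in $L^2$. Every such limit has the following properties.*

*(i) The boundary conditions hold, and $u(t)\in\mathcal S(t,x(t))$ a.e. If $F(t,x(t),\cdot)$ is affine on $\mathcal S(t,x(t))$ for almost all $t$, then $(x,u)$ is a weak solution of (1). No relation between $\lambda_k$ and $\mu_k$ is needed here.*

*(ii) Let (8) hold and put $J=\{t\mid(t,x(t))\in\mathcal C\}$. Then $u_k\to\mathcal P(\cdot,x(\cdot))$ uniformly on compact subsets of $J$, and the affinity in (i) is needed only for almost all $t\notin J$. If $J=[0,T]$, then $u=\mathcal P(\cdot,x(\cdot))$, the controls converge uniformly, and $(x,u)$ is a classic solution.*

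*Proof* By Lemma 2(ii), $u_k$ and $\dot x_k$ are uniformly bounded for large $k$. This gives the subsequence, the boundary conditions, and the weak convergence $\dot x_k\to\dot x$ in $L^2$.

By Mazur's lemma, suitable convex combinations of the tails of $(u_k,\dot x_k)$ converge a.e. to $(u,\dot x)$. For almost all $t$, the point $(u(t),\dot x(t))$ therefore lies in the convex hull of the accumulation points of $(u_k(t),\dot x_k(t))$. By Lemma 2(i), these points belong to

$$
\mathcal Z(t)=\{(w,F(t,x(t),w))\mid w\in\mathcal S(t,x(t))\}.
$$

The set $\mathcal S(t,x(t))$ is convex, and so is $\mathcal Z(t)$ when $F$ is affine on it. This proves (i).

If $t_k\to t\in J$, Theorem 2(i) gives $u_k(t_k)\to\mathcal P(t,x(t))$. Also $\mathcal P(t_k,x(t_k))\to\mathcal P(t,x(t))$. Together these prove uniform convergence on compact subsets of $J$. For $t\in J$ there is only one accumulation point, so $(u(t),\dot x(t))\in\mathcal Z(t)$ a.e. on $J$ without any affinity. Statement (ii) follows. □

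**Corollary 1** *(i) Let $(0,\hat x^0)\in\mathcal D$, let $T$ be small, and take the solutions from Theorem 1(i) for a sufficiently small $\mathcal N$. If $F(t,x,\mathcal S(t,x))$ is a singleton near $(0,\hat x^0)$, every limit in Theorem 3 is a weak solution. If $\mathcal S$ is lower semi-continuous near $(0,\hat x^0)$ and (8) holds, every such limit is a classic solution with $u=\mathcal P(\cdot,x(\cdot))$, and the controls converge uniformly along the subsequence.*

*(ii) Let Assumption 2 hold for an arbitrary $T$. Suppose that at each $(t,x)\notin\mathcal C$ the map $F(t,x,\cdot)$ is affine on $\mathcal S(t,x)$. Then (1) has a weak solution on $[0,T]$, and under (8) every limit in Theorem 3 is one.*

*Proof* Combine Theorems 1 and 3, noting that a constant map is affine and that $\mu_k=0$ satisfies (8). □

Part (i) strengthens [4, Theorem 5] under weaker hypotheses. Part (ii) applies to the DVI of the numerical example in [4, Sect. 5] on every horizon.

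### 4.3 Monotone games

Under Assumption 2, define $\mathcal A(w)=\Psi(\cdot,x[w],w)$ on $\mathcal U$, in the notation of the proof of Theorem 1. This operator is continuous in $L^2$. The weak solutions of (1) are the pairs $(x[u],u)$ with $u\in\mathrm{SOL}(\mathcal U,\mathcal A)$. To recover the pointwise VI, replace $u$ on an arbitrary measurable set by a point from a countable dense subset of $U$.

We call the game *monotone* if $\mathcal A$ is monotone. This holds if $\Theta$ is affine in $(y,u)$ and the maps $\eta$ and $(y,u)\mapsto(\nabla_{y_\nu}\varphi_\nu,\nabla_{u_\nu}\varphi_\nu)_\nu$ are monotone. Indeed, let $\Delta$ denote differences between two controls. Integrating the derivative of $\Delta v^T\Delta y$ gives

$$
\langle\Delta\mathcal A,\Delta u\rangle=\Delta\eta^T\Delta y(T)+\int_0^T\sum_\nu\big(\Delta(\nabla_{y_\nu}\varphi_\nu)^T\Delta y_\nu+\Delta(\nabla_{u_\nu}\varphi_\nu)^T\Delta u_\nu\big)\,dt\ge0.
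$$

Two-player zero-sum games with linear dynamics and convex–concave costs are a special case.

**Theorem 4** *Let Assumption 2 hold for an arbitrary $T$, and let the game be monotone. Then (3) has a unique classic solution, and $\mathrm{SOL}(\mathcal U,\mathcal A)$ has a unique element $u^\dagger$ of least $L^2$ norm. Under (8), the whole sequence satisfies $u_k\to u^\dagger$ in $L^2$ and $x_k\to x[u^\dagger]$ uniformly.*

*Proof* Uniqueness for (3) follows by integrating (6). Integrating (9) and using monotonicity gives

$$
\langle\mathcal A(w),u_k-w\rangle+\lambda_k\langle u_k,u_k-w\rangle\le C\omega(\mu_k)\qquad\forall w\in\mathcal U. \tag{12}
$$

By Minty's lemma, every weak accumulation point $\bar u$ of $\{u_k\}$ solves the VI. The solution set is thus nonempty, closed and convex, so $u^\dagger$ exists and $\langle u^\dagger,u^\dagger-\bar u\rangle\le0$.

For $w=u^\dagger$, the first term of (12) is nonnegative. Hence

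$$
\|u_k-u^\dagger\|_{L^2}^2\le\langle u^\dagger,u^\dagger-u_k\rangle+C\omega(\mu_k)/\lambda_k.
$$

The upper limit of the right side is nonpositive. The claim on $x_k$ follows from the continuity of $x[\cdot]$. □

Regard the games of Theorem 2(ii) as dynamic games with $\Theta=0$ and no terminal cost. Both satisfy the hypotheses of Theorem 3(ii) with $J=[0,T]$, and the first also satisfies those of Theorem 4. So (8) cannot be weakened in either result.

### 4.4 Nonmonotone games with polyhedral constraints

On a singular arc, the trajectory may stay outside $\mathcal C$ for a set of times of positive measure. If the game is also nonmonotone, the preceding results give only weak convergence there. We now obtain norm convergence from a pointwise second order condition.

We consider games (4) with the following structure.

**(B1)** The set $U$ is a polytope, $\Theta_\nu=f_\nu(t,y_\nu)+B_\nu u_\nu$, and $\varphi_\nu=\ell_\nu(t,y)+r_\nu(t,u)$ with $(\nabla_{u_\nu}r_\nu)_\nu=Mu+c(t)$. The matrix $M$ is positive semi-definite, not necessarily symmetric. The functions $f_\nu,\ell_\nu,c$ are twice continuously differentiable.

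The pollution games of [4, Example 3] have this form when $U$ is a polytope and the data are smooth. Put $B=\operatorname{diag}(B_\nu)$ and $a(t,x)=(\nabla_{y_\nu}(\ell_\nu+v_\nu^Tf_\nu))_\nu$. Then

$$
\dot v=-a(t,x),\qquad \dot y=f(t,y)+Bu,\qquad \Psi=Mu+B^Tv+c(t).
$$

Let $Z=\ker(M+M^T)$. Two elements of $\mathcal S(t,x)$ differ by a vector $d$ with $d^TMd=0$, that is, by an element of $Z$. The two further conditions are as follows.

**(B2)** $(Bd)^T\nabla_ya(t,x)Bd>0$ for all $(t,x)\in\mathcal K$ and all $d\in Z$ with $Bd\ne0$.

**(B3)** $Md=0$ whenever $d\in Z$ and $Bd=0$.

Condition (B2) is the Kelley-type condition. Condition (B3) holds if $M$ is symmetric or $B$ is injective. No monotonicity is imposed on the terminal map $\eta$.

**Lemma 4** *Let $U$ be a polytope and let $M$ be positive semi-definite. Let $\{q_k\}$ be bounded in $W^{2,\infty}(0,T;\mathbb R^m)$ with $q_k\to q$ in $C^1$. Let $w_k(t)$ solve the VI on $U$ for the map $w\mapsto(M+\lambda_kI)w-q_k(t)$. Suppose that $w_k\to u$ weakly in $L^2$, and that $u(t)$ solves the VI for $w\mapsto Mw-q(t)$ a.e. Then*

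$$
\limsup_k\int_0^T(\ddot q_k-\ddot q)^T(w_k-u)\,dt\le0.
$$

*Proof* We use the following locality property of derivatives. If two a.e. differentiable functions agree a.e. on a measurable set, then their derivatives agree a.e. on that set.

Pass to a subsequence that attains the upper limit and along which the integrand converges weakly* in $L^\infty$ to some $\gamma$. It suffices to prove $\gamma\le0$ a.e. Since $\ddot q_k\to\ddot q$ weakly, we have $\ddot q_k^Tw_k\to\ddot q^Tu+\gamma$ weakly. Put $\Lambda=((M+M^T)/2)^{1/2}$.

*Step 1: a differential inequality.* By (6), $w_k$ is Lipschitz. So is the vector $n_k=q_k-(M+\lambda_kI)w_k$, which is normal to $U$ at $w_k(t)$.

Let $\Sigma$ be a face of $U$ and let $L$ be the linear space parallel to it. On the set where $w_k(t)\in\operatorname{ri}\Sigma$, we have $w_k\in\Sigma$ and $n_k\perp L$. By locality, $\dot w_k\in L$ and $\dot n_k\perp L$ a.e. on this set. There are finitely many faces, so a.e. on $[0,T]$,

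$$
\dot q_k^T\dot w_k=\|\Lambda\dot w_k\|^2+\lambda_k\|\dot w_k\|^2\ge\|\Lambda\dot w_k\|^2.
$$

For $0\le\phi\in C_c^\infty(0,T)$, integration by parts gives

$$
\int\phi\,\|\Lambda\dot w_k\|^2\le-\int\dot\phi\,\dot q_k^Tw_k-\int\phi\,\ddot q_k^Tw_k.
$$

The right side converges. Hence $z=\Lambda u$ belongs to $H^1_{\rm loc}$, and weak lower semi-continuity yields

$$
\int\phi\,\big(\|\dot z\|^2+\ddot q^Tu+\gamma\big)\le-\int\dot\phi\,\dot q^Tu.
$$

Therefore $\dot q^Tu$ agrees a.e. with a function $h$ that is the sum of a nondecreasing function and a primitive of $\|\dot z\|^2+\ddot q^Tu+\gamma$. In particular, $h$ is differentiable a.e., and

$$
\dot h\ge\|\dot z\|^2+\ddot q^Tu+\gamma\quad\text{a.e.} \tag{13}
$$

*Step 2: computing $\dot h$.* Fix a face $\Sigma$ and a point $w_\Sigma\in\Sigma$. Let $E$ be the set of times at which $u(t)\in\operatorname{ri}\Sigma$ and $u(t)$ solves its VI. Let $P$ be the orthogonal projector onto $L$, and put $M_L=PMP$.

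Since $M_L$ is positive semi-definite, $\ker M_L=\ker M_L^T$. Its range is therefore $(\ker M_L)^\perp\subseteq L$. Put $L_0=L\cap\ker M_L$. For $d\in L_0$ we have $d^TMd=0$, so $\Lambda d=0$.

On $E$ we have $P(q-Mu)=0$, that is, $P(q-Mw_\Sigma)=M_L(u-w_\Sigma)$. With the Moore–Penrose inverse, define the Lipschitz function

$$
\tilde u=w_\Sigma+M_L^+P(q-Mw_\Sigma),
$$

which takes values in $w_\Sigma+L$. On $E$,

$$
u-\tilde u\in L_0,\qquad q-Mw_\Sigma\perp L_0,\qquad P(q-Mw_\Sigma)=M_L(\tilde u-w_\Sigma).
$$

By locality, $\dot q\perp L_0$, $\ddot q\perp L_0$ and $P\dot q=M_L\dot{\tilde u}$ a.e. on $E$. Consequently $h=\dot q^T\tilde u$, $\ddot q^Tu=\ddot q^T\tilde u$ and $z=\Lambda\tilde u$ a.e. on $E$. Using locality once more, we find that a.e. on $E$,

$$
\dot h=\ddot q^T\tilde u+\dot q^T\dot{\tilde u}=\ddot q^Tu+\dot{\tilde u}^TM\dot{\tilde u}=\ddot q^Tu+\|\dot z\|^2.
$$

Comparison with (13) gives $\gamma\le0$ a.e. on $E$. The finitely many sets $E$ cover $[0,T]$ up to a null set. □

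**Theorem 5** *Let (B1), (B2) and (8) hold, and consider a convergent subsequence as in Theorem 3. Then $(x,u)$ is a weak solution of (1), and $\dot x_k\to\dot x$ in $L^2$. If (B3) also holds, then $u_k\to u$ in $L^2$, and*

$$
\|u(t)\|\le\|\tilde u(t)\|\quad\text{a.e., for every weak solution }(x,\tilde u)\text{ of (1)}.
$$

*Proof* Since $F$ is affine in $u$, the pair $(x,u)$ is a weak solution by Theorem 3(i). Let $w_k(t)=u_{\lambda_k,0}(t,x_k(t))$. By (10) and (8), $u_k-w_k\to0$ uniformly.

Put $q_k=-B^Tv_k-c$ and $q=-B^Tv-c$. Then $\dot q_k=B^Ta(t,x_k)-\dot c$, and

$$
\ddot q_k=g(t,x_k)+B^T\nabla_ya(t,x_k)Bu_k
$$

with a continuous function $g$. The same formulas hold for $q$, with $(x,u)$ in place of $(x_k,u_k)$. Thus Lemma 4 applies. With $\delta_k=w_k-u$, it gives

$$
\limsup_k\int_0^T(B\delta_k)^T\nabla_ya(t,x(t))B\delta_k\,dt\le0. \tag{14}
$$

By Lemma 2(i), $\operatorname{dist}(\delta_k(t),Z)\to0$ a.e., and hence in $L^2$. So (14) remains true when $\delta_k$ is replaced by its projection onto $Z$. By (B2) and compactness, the quadratic form is uniformly positive definite on the subspace $BZ$. It follows that $B\delta_k\to0$ in $L^2$, and hence $\dot x_k\to\dot x$ in $L^2$.

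Now assume (B3). From any subsequence, extract a further one with $Bw_k\to Bu$ a.e. Fix a time $t$ at which this convergence holds and $u(t)\in\mathcal S(t,x(t))$. Let $w^*$ be the least norm element of

$$
W(t)=\{w\in\mathcal S(t,x(t))\mid Bw=Bu(t)\}.
$$

Let $\bar w$ be an accumulation point of $w_k(t)$, so that $\bar w\in W(t)$. The vector $d=w^*-\bar w$ lies in $Z\cap\ker B$. By (B3), $M^Td=-Md=0$. Thus

$$
\Psi(t,x',w')^Td=c(t)^Td\qquad\text{for all }x',w'.
$$

Both $\bar w$ and $w^*$ solve the VI at $(t,x(t))$, so $c(t)^Td=0$.

Along the subsequence with $w_k(t)\to\bar w$, every constraint of $U$ that is active at $w_k(t)$ is also active at $\bar w$ for large $k$. Hence $d$ is a feasible direction at $w_k(t)$, and the VI for $w_k(t)$ gives $\lambda_kw_k(t)^Td\ge0$. Dividing by $\lambda_k$ and passing to the limit, we get $\bar w^T(w^*-\bar w)\ge0$. So $\|\bar w\|\le\|w^*\|$, and therefore $\bar w=w^*$.

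Thus $w_k(t)$ converges a.e. to the least norm element of $W(t)$. By dominated convergence, $w_k\to u$ in $L^2$ and $u(t)$ is this element a.e. Since the subsequence was arbitrary, $u_k\to u$ in $L^2$. Finally, every weak solution $(x,\tilde u)$ satisfies $\tilde u(t)\in W(t)$ a.e. □

To summarize, condition (8) leads to norm convergence and a least norm limit in the three settings of Theorems 3(ii), 4 and 5. In none of them is strong convergence of the controls, or an estimate of $\|x_k-x\|$, assumed in advance. Outside the monotone case the convergence is along subsequences, and minimality refers to solutions with the same trajectory $x$.

## 5 Illustrative examples

The first example lies beyond the hypotheses of [4] but within those of Theorem 5.

**Example 1** Let $U=\{u\in[-1,1]^2\mid u_1+u_2\le1\}$, $\dot y_\nu=u_\nu$, $y^0=0$, $\varphi_\nu=y_\nu^2/2$ and $\psi_1=\psi_2=\beta y_1y_2$ with $\beta>T/3$. At $v=0$, the map $\mathcal S$ is not lower semi-continuous and $F$ is not constant on $\mathcal S$. For $w=(1,-1)$,

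$$
\langle\mathcal A(w)-\mathcal A(0),w\rangle=2T^3/3-2\beta T^2<0,
$$

so the game is not monotone. However, $M=0$ and $B=\nabla_ya=I$, so (B1)–(B3) hold. Theorems 1 and 5 apply on every horizon.

In the next two examples, $U=[-2,2]^2$, $y^0=0$, $\psi_\nu=0$, $\rho$ is uniform on $[-1,1]$, and $\mu\le1$. Then $\Pi_\mu(z)=z$ on $[-1,1]^2$.

**Example 2** Condition (B2) cannot be dropped. Let $\dot y_\nu=u_\nu$ and $\varphi_1=\varphi_2=y_1y_2$. Then (B1) and (B3) hold, but $\nabla_ya$ is indefinite. With $\alpha_k=(k+\frac12)\pi/T$ and $\lambda_k=\alpha_k^{-2}$, system (3) is solved by

$$
u_k=(1,-1)\cos\alpha_kt,\qquad y_k=\alpha_k^{-1}(1,-1)\sin\alpha_kt,\qquad v_k=-\lambda_ku_k.
$$

The controls tend weakly to zero, while $\|u_k\|_{L^2}^2=T$. No subsequence converges in norm, however small $T$ and $\mu_k$ are.

**Example 3** The singleton hypothesis of [4] does not give a least norm limit. Let $T\le1$, $\dot y_1=u_1-1$, $\dot y_2=0$, $\varphi_1=(u_1-1)^2/2$ and $\varphi_2=y_1u_2$. Then $\Psi=(u_1-1+v_1,\ y_1)$, and $F$ is constant on each $\mathcal S(t,x)$.

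The weak solutions have $u_1=1$ and $u_2$ arbitrary, so the least norm control is $(1,0)$. But (3) gives $u=(1,t)/(1+\lambda)\to(1,t)$. This is consistent with the error term in [4, Theorem 6]. It shows that the least norm conclusions of Sect. 4 need hypotheses beyond Assumptions 1 and 2.

**Example 4** The alternative between continuity and affinity in Theorem 3 cannot be omitted. Consider the following DVI, which is not derived from a game. Let $U=[-1,1]$, $y^0=0$, $\eta=0$, $\dot v=0$ and

$$
\dot y_1=1-u^2,\qquad \dot y_2=u,\qquad \Psi=y_2^3-y_1^3\sin(1/y_1),
$$

where the last term is zero at $y_1=0$. Assumption 1 holds and $\Psi$ is continuously differentiable. We claim that there is no weak solution for any $T>0$.

Suppose first that $y_1(T)>0$. For large $j$, let $t_j$ be the first time at which $y_1=\alpha_j:=1/((j+\frac12)\pi)$. If $\Psi\ne0$ at $t_j$, then $|u|=1$ a.e. near $t_j$ and $y_1$ is locally constant, which is impossible. Hence $y_2(t_j)=(-1)^j\alpha_j$. The times $t_j$ decrease and $\sum\alpha_j=\infty$, so $y_2$ has infinite variation. This contradicts $|\dot y_2|\le1$.

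Therefore $y_1\equiv0$ and $|u|=1$ a.e. The VI now gives $y_2^3\dot y_2\le0$, so $y_2\equiv0$ and $u=0$ a.e., again a contradiction.
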